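# A short proof of the error bounds for linear complementarity problems of Nekrasov matrices and $B$-Nekrasov matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bound of Li, Dai and Li for linear complementarity problems of Nekrasov matrices is proved by one induction on the components of a vector. The same induction yields their bound for $B$-Nekrasov matrices. Both proofs start from the definitions, use no earlier result, and give slightly sharper bounds.

## 1 Introduction

Given $M=[m_{ij}]\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for $x\in\mathbb R^n$ with
$$x\ge 0,\qquad Mx+q\ge 0,\qquad x^T(Mx+q)=0;$$
see [2] for its theory and applications. If all principal minors of $M$ are positive, there is exactly one solution $x^*$. Chen and Xiang [1] showed that every $x$ then satisfies
$$\|x-x^*\|_\infty\le \max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty\,\|\min\{x,Mx+q\}\|_\infty ,$$
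where $D=\operatorname{diag}(d_1,\dots,d_n)$ and the minimum is componentwise.

García-Esnaola and Peña estimated this maximum for Nekrasov matrices [6] and $B$-Nekrasov matrices [7], using a free parameter and an extra condition on the entries. Li, Dai and Li [10] removed both. Their main theorem is the Nekrasov bound, from which they deduce the $B$-Nekrasov bound. Later refinements appear in [4, 5].

The proof in [10], the simplest earlier one known to us, studies the matrix $I-D+DM$. One induction shows that it is a Nekrasov matrix, and a second controls an auxiliary sequence attached to it. Kolotilina's bound for the inverse of a Nekrasov matrix [9] is then applied, and the resulting quotients are estimated uniformly in $d$. Such inverse bounds need their own proof, customarily through comparison matrices, a triangular splitting and Varah's bound [12]; see [3].

Here we study a vector $x$ with $\|(I-D+DM)x\|_\infty\le1$ instead. The parameter $d$ disappears at the first step, because a convex combination of two numbers greater than $1$ is greater than $1$. One induction then finishes the proof. Neither Kolotilina's bound nor the Nekrasov property of $I-D+DM$ is needed.

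The ingredients have familiar precedents. Looking at a largest component is the argument behind Varah's bound [12]. The forward induction is modelled on the usual proof of Sassenfeld's criterion for the Gauss–Seidel method [11]. The removal of $d$ is related to the fact that maxima of this kind occur at a vertex of the cube; compare [13, Proposition 2.3]. Our contribution is the short proof. We have not compared it with the full texts of [4, 5], and we claim no priority for the small gain in the constant.

## 2 The error bound for Nekrasov matrices

Let $N=\{1,\dots,n\}$. For $A=[a_{ij}]\in\mathbb R^{n\times n}$ with positive diagonal entries, define recursively
$$h_i(A)=\sum_{j<i}|a_{ij}|\frac{h_j(A)}{a_{jj}}+\sum_{j>i}|a_{ij}|,\qquad 
\eta_i(A)=1+\sum_{j<i}|a_{ij}|\frac{\eta_j(A)}{\min\{a_{jj},1\}},$$
where empty sums are zero. Thus $h_i(A)\ge0$ and $\eta_i(A)\ge1$. Such an $A$ is a *Nekrasov matrix* if $a_{ii}>h_i(A)$ for all $i\in N$. The result to be proved is the following.

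**Theorem 1** [10, Theorem 2]. *If $M\in\mathbb R^{n\times n}$ is a Nekrasov matrix with positive diagonal entries, then*
$$\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty\le\max_{i\in N}\frac{\eta_i(M)}{\min\{m_{ii}-h_i(M),1\}}.\tag{1}$$

Our argument produces the constant
$$K(A)=\max\left\{1,\ \max_{i\in N}\frac{\eta_i(A)}{a_{ii}-h_i(A)}\right\}.$$
Since $\eta_i(M)\ge1$, the number $K(M)$ is at most the right-hand side of (1). We need one lemma.

**Lemma 1.** *Let $A$ be a Nekrasov matrix with positive diagonal entries, and let $v\ge0$ be a vector such that*
$$a_{ii}v_i\le 1+\sum_{j\ne i}|a_{ij}|v_j\qquad\text{whenever } v_i>1.\tag{2}$$
*Then $\|v\|_\infty\le K(A)$.*

*Proof.* Write $\mu=\|v\|_\infty$, $h_i=h_i(A)$ and $\eta_i=\eta_i(A)$. We show by induction on $i$ that
$$a_{ii}v_i\le\eta_i+\mu h_i\qquad\text{whenever } v_i>1.\tag{3}$$
Assume (3) for all indices below $i$, which is no assumption when $i=1$. Then each $j<i$ satisfies
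$$v_j\le\frac{\eta_j}{\min\{a_{jj},1\}}+\mu\frac{h_j}{a_{jj}}.$$
This follows from (3) if $v_j>1$, and from $\eta_j\ge1$ otherwise. Hence, if $v_i>1$, (2) gives
$$a_{ii}v_i\le1+\sum_{j<i}|a_{ij}|\left(\frac{\eta_j}{\min\{a_{jj},1\}}+\mu\frac{h_j}{a_{jj}}\right)+\mu\sum_{j>i}|a_{ij}|=\eta_i+\mu h_i,$$
which proves (3). Now choose $i$ with $v_i=\mu$. Either $\mu\le1$, or (3) gives $(a_{ii}-h_i)\mu\le\eta_i$. ∎

The next theorem contains Theorem 1.

**Theorem 2.** *Let $M\in\mathbb R^{n\times n}$ be a Nekrasov matrix with positive diagonal entries. For every $d\in[0,1]^n$, the matrix $\tilde M=I-D+DM$ is nonsingular and $\|\tilde M^{-1}\|_\infty\le K(M)$.*

*Proof.* Let $\|\tilde Mx\|_\infty\le1$ and put $v_i=|x_i|$. The triangle inequality in row $i$ gives
$$(1-d_i)\,v_i+d_i\Big(m_{ii}v_i-\sum_{j\ne i}|m_{ij}|v_j\Big)\le1 .$$
The two numbers in this convex combination cannot both exceed $1$, which is exactly (2) for $A=M$. By Lemma 1, $\|x\|_\infty\le K(M)$. In particular the kernel of $\tilde M$ is bounded, hence zero, and the bound on $\|\tilde M^{-1}\|_\infty$ follows. ∎

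The two bounds coincide when $m_{ii}-h_i(M)\le1$ for all $i$. In general their ratio can be arbitrarily large.

**Example 1.** For $t\ge1$, take
$$M=\begin{bmatrix}1&0\\-t&t\end{bmatrix},\qquad M^{-1}=\begin{bmatrix}1&0\\1&1/t\end{bmatrix}.$$
Here $h_1=h_2=0$, $\eta_1=1$ and $\eta_2=1+t$. The bound (1) equals $1+t$. Theorem 2 gives $1+1/t$, which is attained at $D=I$.

## 3 The error bound for $B$-Nekrasov matrices

In this section $n\ge2$. For $M\in\mathbb R^{n\times n}$, put
$$r_i^+=\max\Big\{0,\ \max_{j\ne i}m_{ij}\Big\},\qquad b_{ij}=m_{ij}-r_i^+,\qquad B^+=[b_{ij}].$$
Then $r_i^+\ge0$, and $b_{ij}\le0$ for $j\ne i$. Following [7], $M$ is a *$B$-Nekrasov matrix* if $B^+$ is a Nekrasov matrix with positive diagonal entries.

**Theorem 3** [10, Theorem 4]. *If $M$ is a $B$-Nekrasov matrix, then*
$$\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty\le\max_{i\in N}\frac{(n-1)\,\eta_i(B^+)}{\min\{b_{ii}-h_i(B^+),1\}}.$$

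In [10], the factor $n-1$ comes from a matrix factorization and an estimate from [7] for the inverse of a rank-one perturbation of the identity. Both can be avoided by applying Lemma 1 to the positive part of $x$. As in Section 2, the resulting statement contains the earlier one.

**Theorem 4.** *Let $M$ be a $B$-Nekrasov matrix. For every $d\in[0,1]^n$, the matrix $\tilde M=I-D+DM$ is nonsingular and $\|\tilde M^{-1}\|_\infty\le(n-1)K(B^+)$.*

*Proof.* Let $\|\tilde Mx\|_\infty\le1$. Replacing $x$ by $-x$ if necessary, assume that $s=\sum_jx_j\ge0$. Put $v_j=\max\{x_j,0\}$. If $v_i>1$, then $x_i=v_i$, and $(1-d_i)x_i+d_i(Mx)_i\le1$ forces
$$1\ge(Mx)_i=b_{ii}x_i-\sum_{j\ne i}|b_{ij}|x_j+r_i^+s\ \ge\ b_{ii}v_i-\sum_{j\ne i}|b_{ij}|v_j .$$
So (2) holds for $A=B^+$, and Lemma 1 gives $x_i\le K(B^+)$ for all $i$. Since $s\ge0$, we also have
$$x_i\ge-\sum_{j\ne i}x_j\ge-(n-1)K(B^+).$$
Thus $\|x\|_\infty\le(n-1)K(B^+)$, and we conclude as in Theorem 2. ∎

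The factor $n-1$ cannot be reduced, as the next example shows. Related optimality results are given in [8].

**Example 2.** Let $e=(1,\dots,1)^T$, $e_1=(1,0,\dots,0)^T$ and $M=I+te_1e^T$ with $t>0$. Then $B^+=I$, so Theorem 4 gives the bound $n-1$. On the other hand, $M^{-1}=I-\frac{t}{1+t}e_1e^T$, and
$$\|M^{-1}\|_\infty=\frac{1+(n-1)t}{1+t}\longrightarrow n-1\qquad(t\to\infty).$$
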